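# Bounding Spectral Forecasting Errors with a Single Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Spectrum* speeds up diffusion sampling by fitting Chebyshev polynomials to cached features with ridge regression. Its main theorem, due to Han et al., bounds the forecasting error independently of the forecasting horizon. The existing proof expands the closed-form ridge solution, estimates the resulting matrix products, and invokes the geometric decay of the Chebyshev coefficients of an analytic function. In this work, we show that neither the matrix calculation nor the coefficient decay is needed. We differentiate the ridge objective once, in the direction of the fitting error, and control the penalty by Bessel's inequality. The resulting proof takes a few lines and yields the theorem at full strength. It applies to every continuous feature $f$, and it lowers the constant $2B/\sqrt{1-\rho^{-2}}$ to $\sqrt2\,\|f\|_\infty$.

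## 1. Introduction

A diffusion sampler calls a large network many times. Feature forecasting saves most of these calls by predicting the features of the network from those already computed. Han et al. [6] make this prediction with a global polynomial fit. Their main theorem [6, Theorem 3.3] bounds its error by a truncation term plus a regularization term, neither of which involves the forecast time.

Their proof has two components. The first is matrix algebra, which separates the two terms by manipulating the inverse of the regularized Gram matrix. The second is complex analysis, which bounds each Chebyshev coefficient of the feature using its extension to an ellipse.

Both components give more information than the theorem uses. The inverse describes the fit in every direction, although only the direction of the error matters. The decay estimate controls every coefficient, although only their sum of squares matters. Keeping just these two quantities leaves one scalar identity and Bessel's inequality.

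Our contributions are as follows. **1.** We give a short proof of the error bound that uses no matrix inverse, no operator norm and no complex analysis. **2.** The same proof weakens analyticity to continuity and gives a smaller constant. **3.** As a by-product, the factor that amplifies the truncation error can be replaced by its square root.

## 2. Related Work

**Error analysis of feature forecasters.** The theorem is due to Han et al. [6], and theirs is the only earlier proof of it that we know. We keep two of their steps: comparing the fit with the Chebyshev truncation, and passing from coefficients to values by Cauchy–Schwarz. Later work bounds other quantities, such as the sensitivity of a ridge-fitted Bézier forecast to perturbations of the cache [13] and the error of a Chebyshev–Hermite mixture [12].

**Polynomial least squares.** Without a penalty, Demanet and Townsend [5] bound the error for analytic functions on equispaced nodes through the smallest singular value of the design matrix. Adcock, Platte and Shadrin [1, Proposition 2.4] treat continuous functions on arbitrary nodes. With a ridge penalty, An and Wu [2] obtain two-term bounds for continuous functions at Gauss nodes, where the weighted Gram matrix is the identity. They use Sloan's bound [9] on the $L^2$ norm of a discrete projection by the uniform norm of the function, a discrete counterpart of our use of Bessel's inequality.

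**Variational arguments.** Testing an optimality condition against the error is the classical energy argument behind Céa's lemma [4]. It is closely related to bounding the distance to a strongly convex minimum by a gradient [3, §9.1.2]. Variational treatments of penalized least squares appear in [11], and related residual estimates for ridge regression in [7]. All our tools are thus standard. Our contribution is the observation that they suffice for this theorem.

## 3. Method

### 3.1. Feature Forecasting by Ridge Regression

**Chebyshev polynomials.** The polynomials $T_m$ are defined by $T_m(\cos\theta)=\cos m\theta$ [8], so $|T_m|\le1$ on $[-1,1]$. Let $\mathcal P_M$ be the space of real polynomials of degree at most $M$. For $p=\sum_{m=0}^M a_mT_m$ and $q=\sum_{m=0}^M b_mT_m$, write

$$
\langle p,q\rangle=\sum_{m=0}^M a_mb_m,\qquad \|q\|=\langle q,q\rangle^{1/2}.
$$

The uniform norm on $[-1,1]$ is $\|\cdot\|_\infty$.

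For continuous $f:[-1,1]\to\mathbb R$, the *Chebyshev truncation* is the polynomial $p_M\in\mathcal P_M$ such that $p_M(\cos\theta)$ is the $M$-th partial sum of the Fourier cosine series of $f(\cos\theta)$. Put $\varepsilon_M=\|f-p_M\|_\infty$.

**The forecaster.** Fix a feature channel $h_i(t)$, $t\in[0,1]$, and write $f(\tau)=h_i(t)$ with $\tau=2t-1$. Given cached times $\tau_1,\dots,\tau_K\in[-1,1]$, let $\widehat f\in\mathcal P_M$ minimize

$$
J(p)=\sum_{k=1}^K\bigl(p(\tau_k)-f(\tau_k)\bigr)^2+\lambda\|p\|^2. \tag{1}
$$

The objective in [6, Eq. 12] is the sum of (1) over the channels. Hence the *Spectrum* forecast at time $t_j$ is $\widehat h_i(t_j)=\widehat f(2t_j-1)$.

**Conditioning.** The design matrix $\boldsymbol\Phi=[T_m(\tau_k)]_{k,m}$ sends the coefficients of a polynomial to its values at the cached times. Its smallest singular value $\sigma$ is therefore given by

$$
\sigma^2=\min_{q\in\mathcal P_M,\ \|q\|=1}\ \sum_{k=1}^K q(\tau_k)^2. \tag{2}
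$$

Throughout, $\lambda\ge0$ and $\sigma^2+\lambda>0$, so that (1) has a unique minimizer. These conventions are implicit in [6], and Sec. 4.2 shows that they are necessary.

### 3.2. From Analytic to Continuous: The Error Bound

For $\rho>1$, the Bernstein ellipse is the region $E_\rho=\{(z+z^{-1})/2:\rho^{-1}<|z|<\rho\}$, which contains $[-1,1]$. Our target is the following result.

**Theorem 3.1** (Han et al. [6, Theorem 3.3]). *Suppose that $f$ has an analytic extension to $E_\rho$ with $|f|\le B$ there. Then, at every forecast time $t_j$,*

$$
\bigl|h_i(t_j)-\widehat h_i(t_j)\bigr|
\le \varepsilon_M\left(1+\frac{(M+1)K}{\sigma^2+\lambda}\right)
+\frac{\lambda\sqrt{M+1}}{\sigma^2+\lambda}\cdot\frac{2B}{\sqrt{1-\rho^{-2}}}. \tag{3}
$$

In [6], the last factor arises as a bound on $\|p_M\|$, obtained by estimating the coefficients one at a time. Orthogonality bounds their sum of squares at once, whether or not they decay geometrically. It is therefore easier to prove a stronger statement.

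**Theorem 3.2** (Error bound for continuous features). *For every continuous $f:[-1,1]\to\mathbb R$,*

$$
\|f-\widehat f\|_\infty
\le \varepsilon_M\left(1+\frac{(M+1)K}{\sigma^2+\lambda}\right)
+\frac{\lambda\sqrt{M+1}}{\sigma^2+\lambda}\cdot\sqrt2\,\|f\|_\infty. \tag{4}
$$

Theorem 3.1 follows because $\sqrt2\,\|f\|_\infty\le 2B\le 2B/\sqrt{1-\rho^{-2}}$. The complete proof of Theorem 3.2 is in Appendix A.1. The only property of the forecaster it uses is that $J$ is stationary at $\widehat f$ in the direction $\widehat f-p_M$.

### 3.3. Analysis and Extensions

**Size of the truncation error.** The statement in [6] also recalls Bernstein's classical estimate for $\varepsilon_M$. This estimate plays no part in our proof of (3) or (4). We include its standard proof [10, Chapter 8] in Appendix A.2, so that every assertion in the original statement is proved here.

**Theorem 3.3** (Bernstein). *Under the hypothesis of Theorem 3.1, $\varepsilon_M\le 2B\rho^{-M}/(\rho-1)$.*

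**A smaller amplification factor.** Let $\kappa=(M+1)K/(\sigma^2+\lambda)$. Applying Cauchy–Schwarz differently to the same identity gives the following variant. For $\lambda=0$ it has the familiar $1/\sigma$ dependence of least squares [5].

**Theorem 3.4** (Square-root amplification). *Theorem 3.2 remains true with $\varepsilon_M(1+\sqrt\kappa)$ in place of $\varepsilon_M(1+\kappa)$.*

Taking $q=1$ in (2) gives $\sigma^2\le K$. Thus $\sqrt\kappa<\kappa$ whenever $\lambda<MK$, which includes the default setting $M=4$, $\lambda=0.1$ of [6].

## 4. Comparisons

### 4.1. Comparison with the Original Proof

Table 1 lists the steps in which the two proofs of (3) differ. In it, $\mathbf A=\boldsymbol\Phi^\top\boldsymbol\Phi+\lambda\mathbf I$, the vector $\mathbf H$ holds the cached values, and $a_m$ are the Chebyshev coefficients of $f$.

| Step | Han et al. [6] | This paper |
|---|---|---|
| Describing the fit | Closed form $\mathbf A^{-1}\boldsymbol\Phi^\top\mathbf H$ | One derivative vanishes |
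| Isolating the penalty | $\mathbf A^{-1}\boldsymbol\Phi^\top\boldsymbol\Phi=\mathbf I-\lambda\mathbf A^{-1}$ | No separate step |
| Introducing $\sigma$ | Spectral norm of $\mathbf A^{-1}$, in two matrix products | Definition (2), used once |
| Bounding $\lVert p_M\rVert$ | Decay theorem $\lvert a_m\rvert\le2B\rho^{-m}$, then a geometric series | Bessel's inequality |
| Regularity used | Analytic on $E_\rho$ | Continuous on $[-1,1]$ |

*Table 1. Ingredients of the two proofs.*

### 4.2. Ablation of the Conventions

**The definition of $\sigma$.** When $K\le M$, Eq. (2) gives $\sigma=0$. This is also the meaning required by the estimate $\|\mathbf A^{-1}\|_2\le1/(\sigma^2+\lambda)$ in [6]. The theorem is false if one instead uses the least of the $K$ singular values in a thin singular value decomposition.

To see this, take $M=K=1$, $\tau_1=0$, $\lambda=0.1$ and $f(\tau)=\tau$, with $\rho=2$ and $B=5/4$. Then $\varepsilon_M=0$ and $\widehat f=0$, so the error at $\tau=1/2$ is $1/2$. The thin decomposition of $\boldsymbol\Phi=(1\ \ 0)$ has singular value $1$, which would make the right side of (3) smaller than $0.38$.

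**The range of $\lambda$.** If $\sigma^2+\lambda\le0$, then (1) has no unique minimizer. If $-\sigma^2<\lambda<0$, the right side of (3) is negative for $f=1$. Our standing assumptions therefore lose no generality.

## 5. Conclusion

The error bound of *Spectrum* follows from one variation of the ridge objective and Bessel's inequality. Its independence of the forecasting horizon holds for all continuous features. Analyticity serves only to make the truncation error $\varepsilon_M$ small.

---

# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 3.2

*Proof.* Write $p_M=\sum_{m=0}^M a_mT_m$ and $q=\widehat f-p_M$. Since $|T_m|\le1$, Cauchy–Schwarz gives $\|q\|_\infty\le\sqrt{M+1}\,\|q\|$. Bessel's inequality for the cosine series gives

$$
\|p_M\|^2\le 2a_0^2+\sum_{m=1}^M a_m^2\le\frac2\pi\int_0^\pi f(\cos\theta)^2\,d\theta\le2\|f\|_\infty^2. \tag{5}
$$

The quadratic $s\mapsto J(p_M+sq)$ is minimized at $s=1$. Setting its derivative there to zero yields

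$$
\sum_{k=1}^K q(\tau_k)^2+\lambda\|q\|^2
=\sum_{k=1}^K (f-p_M)(\tau_k)\,q(\tau_k)-\lambda\langle p_M,q\rangle. \tag{6}
$$

By (2), the left side is at least $(\sigma^2+\lambda)\|q\|^2$. The right side is at most $\bigl(K\varepsilon_M\sqrt{M+1}+\lambda\|p_M\|\bigr)\|q\|$. Cancelling $\|q\|$ (the case $q=0$ is trivial) and using (5), we obtain

$$
\|f-\widehat f\|_\infty\le\varepsilon_M+\sqrt{M+1}\,\|q\|
\le\varepsilon_M+\sqrt{M+1}\;\frac{K\varepsilon_M\sqrt{M+1}+\lambda\sqrt2\,\|f\|_\infty}{\sigma^2+\lambda}.
$$

This is (4), and it implies (3). ∎

### A.2. Proof of Theorem 3.3

*Proof.* The function $F(z)=f\bigl((z+z^{-1})/2\bigr)$ is analytic and bounded by $B$ on $\rho^{-1}<|z|<\rho$. Let $\sum_{m\in\mathbb Z}c_mz^m$ be its Laurent series. Since $F(z)=F(1/z)$, we have $c_{-m}=c_m$. Cauchy's estimate on $|z|=r$, with $r\uparrow\rho$, gives $|c_m|\le B\rho^{-m}$ for $m\ge0$. On the unit circle,

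$$
f(\cos\theta)=c_0+2\sum_{m\ge1}c_m\cos m\theta .
$$

The convergence is uniform, so this is the cosine series of $f(\cos\theta)$. Hence $\varepsilon_M\le2B\sum_{m>M}\rho^{-m}=2B\rho^{-M}/(\rho-1)$. ∎

### A.3. Proof of Theorem 3.4

*Proof.* Keep the notation of Appendix A.1. Put $\mu=\sigma^2+\lambda$, and let $S\ge0$ be the square root of the left side of (6). Then $\sum_kq(\tau_k)^2\le S^2$ and $\|q\|\le S/\sqrt\mu$. Applying Cauchy–Schwarz to both terms on the right of (6) gives

$$
S^2\le\sqrt K\,\varepsilon_M\,S+\lambda\|p_M\|\,S/\sqrt\mu .
$$

Therefore $\|q\|\le S/\sqrt\mu\le\varepsilon_M\sqrt{K/\mu}+\lambda\|p_M\|/\mu$. Substituting this and (5) into $\|f-\widehat f\|_\infty\le\varepsilon_M+\sqrt{M+1}\,\|q\|$ proves the claim. ∎
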